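# The Price of Anarchy of the SI Social Distancing Game on a Contact Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olson and Reluga found that the well-mixed, finite-duration SI social-distancing game with a threshold-linear response and no discounting has no free-riding. We ask which contact structures share this property, and how much is lost on the others. We divide the population into finitely many groups, with equal costs and equal initial prevalence, coupled by an irreducible contact matrix. The Nash equilibrium is compared with all targeted, time-dependent policies. It is socially optimal for all parameter values if and only if contacts are reciprocal, all groups have the same total contact rate, and the matrix has no negative eigenvalue. For a reciprocal matrix with positive diagonal, the worst-case price of anarchy lies between $\Gamma$ and $(1+\theta)\Gamma\le 2\Gamma$. Here $\Gamma$ is the peak-to-mean ratio of the squared Perron vector, and $\theta$ is the size of the most negative eigenvalue relative to the largest, or zero if there is none. For every positive semidefinite contact matrix the price is therefore exactly $\Gamma$. The main tool is a time-dependent extension of an inequality of Friedland and Karlin.

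## 1 Introduction

A person who avoids infection also protects the people they would have infected. Because this benefit goes to others, voluntary social distancing is expected to fall short of what a community would choose collectively. The size of the shortfall matters, since it bounds what any mandate can achieve.

Social-distancing games, such as those of Reluga (2010) and Chen (2012), let us calculate the shortfall. Olson and Reluga (2026) recently solved the game for an SI epidemic that is ended by a vaccine on a known date, when risk can be reduced linearly to zero at finite cost. In equilibrium everyone waits and then distances completely. Unexpectedly, the switching date is also the one a planner would choose among such delay strategies, so there is no free-riding. They relate this to a discrete-time result of Chen (2012).

Their population is well mixed, so the planner has nobody to single out. This suggests a question: *on which contact networks is the game free from free-riding, and how large can the loss be on the others?* We measure the loss by the price of anarchy (Koutsoupias and Papadimitriou, 1999), the worst ratio of the equilibrium burden to the burden of a policy.

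Prices of anarchy have been studied in other epidemic games. Cho (2020) computes one numerically for an SIR mean-field game. Bouveret and Mandel (2020) study investments in the links of an SI network, and show that the price can grow linearly with the size of the network. Zhang and Kapoor (2025) bound it by an exponential of the reproduction number in a game of policy choice. These results do not cover the timing game considered here.

The closest mathematical results concern static interventions. Friedland and Karlin (1975) showed that rescaling the rows of a reversible, positive definite stochastic matrix leaves a spectral radius at least equal to the average scale factor. Delmas, Dronnier and Zitt (2021a,b) prove in a kernel setting that the reproduction number is convex in the vaccination profile when the spectrum is nonnegative and contacts are symmetrizable. They deduce that uniform vaccination is then optimal on networks of constant degree, and show that it can be the worst choice on other such networks. A lockdown, however, can move between groups as the epidemic develops, and its outcome is not the spectral radius of any one matrix. We need an inequality that holds for all schedules and survives the depletion of susceptibles.

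We keep the costs of Olson and Reluga, take them and the initial prevalence to be the same in all groups, and let the groups interact through an irreducible matrix $A$. For reciprocal $A$ with positive diagonal we prove

$$\Gamma\le \operatorname{PoA}(A)\le(1+\theta)\,\Gamma ,$$

where $\Gamma\ge1$ measures the concentration of the Perron vector and $\theta\in[0,1]$ measures the most negative eigenvalue. The upper bound does not need the positive diagonal. The two bounds coincide for positive semidefinite matrices, which include proportionate mixing and mixing at shared venues. We also find all irreducible matrices, reciprocal or not, for which the price is $1$.

Sections 2 and 3 set up the game. Section 4 finds the equilibrium and bounds its burden from above. Section 5 bounds the burden of an arbitrary policy from below, and Section 6 assembles the main theorems. The appendices prove the necessity of our conditions for the absence of free-riding, and extend the evolutionary stability theorem of Olson and Reluga to the full strategy space.

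## 2 Network SI Distancing Game

The population consists of $n$ large groups with shares $\pi_i>0$ summing to $1$. For $u,v\in\mathbb R^n$ we write

$$\langle u\rangle=\sum_i\pi_iu_i,\qquad \langle u,v\rangle=\langle uv\rangle,\qquad \|u\|=\langle u^2\rangle^{1/2}.$$

Products, quotients, functions and inequalities of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones.

Let $I_i(t)$ be the infected fraction of group $i$, and let $S=\mathbf 1-I$. The force of infection is $\lambda=AI$. Throughout, the contact matrix $A$ is nonnegative and irreducible, and time is scaled so that its spectral radius is $\rho(A)=1$.

Infection costs $1$, there is no discounting, and the game ends at time $t_f>0$. A susceptible person who spends at rate $c$ multiplies their risk by $\sigma=(1-mc)^+$, where $m>0$. Spending stops on infection. Since spending above $1/m$ is wasted, we describe a *strategy* by a measurable function $\sigma:[0,t_f]\to[0,1]$ with running cost $(1-\sigma)/m$. A member of group $i$ has disutility

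$$D(\sigma;\lambda_i)=\int_0^{t_f}\Big[\frac{1-\sigma}{m}+\sigma\lambda_i\Big]p\,dt,\qquad \dot p=-\sigma\lambda_ip,\quad p(0)=1. \tag{1}$$

A *policy* is a measurable function $\bar\sigma:[0,t_f]\to[0,1]^n$ assigning a strategy to each group. It produces the epidemic

$$\dot I=\bar\sigma\,S\,(AI),\qquad I(0)=I_0\mathbf 1,\qquad 0<I_0<1. \tag{2}$$

Put $\ell=(\mathbf 1-\bar\sigma)S$. The final size, the total person-time of distancing, and the *burden* are

$$J=\langle I(t_f)\rangle,\qquad \Lambda=\int_0^{t_f}\langle\ell\rangle\,dt,\qquad B(\bar\sigma)=J+\frac{\Lambda}{m}.$$

Since $S_i=(1-I_0)p$ for a person who follows the policy,

$$B(\bar\sigma)=I_0+(1-I_0)\sum_i\pi_iD(\bar\sigma_i;\lambda_i). \tag{3}$$

A planner gains nothing by treating members of one group differently. Costs and risks are linear in $\sigma$, so only the mean of $\sigma$ over the group's current susceptibles affects $I$ and $B$.

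A policy is a *Nash equilibrium* if each $\bar\sigma_i$ minimizes $D(\cdot\,;\lambda_i)$ for the force of infection that the policy generates. Section 4 shows that there is exactly one, up to null sets. We denote its burden by $B^{\rm eq}$ and define

$$\operatorname{PoA}(A)=\sup_{m,\,I_0,\,t_f}\ \sup_{\bar\sigma}\ \frac{B^{\rm eq}}{B(\bar\sigma)},$$

where the shares $\pi$ are regarded as part of the network. The network is *free from free-riding* if $\operatorname{PoA}(A)=1$. The game of Olson and Reluga is the case $n=1$.

## 3 Preliminary analysis

We call the matrix $A$

- *reciprocal* if $\pi_iA_{ij}=\pi_jA_{ji}$, that is, if it is self-adjoint for $\langle\cdot,\cdot\rangle$;
- *regular* if its row sums are equal, so that $A\mathbf 1=\mathbf 1$;
- *positive semidefinite* if it is reciprocal and has no negative eigenvalue.

Let $\phi>0$ be the Perron vector, with $A\phi=\phi$ and $\max_i\phi_i=1$. For reciprocal $A$ with least eigenvalue $\mu$, put

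$$\Gamma=\frac1{\langle\phi^2\rangle},\qquad \theta=\max(0,-\mu). \tag{4}$$

Then $0\le\theta\le1$ and $\Gamma\geq 1$, with $\Gamma=1$ exactly when $A$ is regular.

Many standard contact models are positive semidefinite. Suppose that group $i$ spends a fraction $w_{iv}$ of its time at venue $v$, where those present mix at random with transmission rate $\beta_v$. Then

$$A_{ij}=\sum_v\beta_v\frac{w_{iv}w_{jv}\pi_j}{\langle w_{\cdot v}\rangle},\qquad \langle u,Au\rangle=\sum_v\beta_v\frac{\langle w_{\cdot v},u\rangle^2}{\langle w_{\cdot v}\rangle}\ge0. \tag{5}$$

Negative eigenvalues arise from a preference for unlike partners, as in heterosexual transmission.

We will use the comparison principle for cooperative systems (see Smith, 1995). Let $F(t,y)$ be measurable in $t$ and locally Lipschitz in $y$, uniformly in $t$, with $F_i$ nondecreasing in $y_j$ for $j\ne i$. If $u$ and $y$ are absolutely continuous, $\dot u\le F(t,u)$, $\dot y\ge F(t,y)$ and $u(0)\le y(0)$, then $u\le y$. This follows from Gronwall's inequality applied to $\sum_i(u_i-y_i)^+$. In particular, lowering $\bar\sigma$ lowers $I$. On a regular network every policy satisfies

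$$I(t)\le L(t)\mathbf 1,\qquad L(t):=\frac{I_0}{I_0+(1-I_0)e^{-t}}. \tag{6}$$

## 4 Delay strategies

The *delay strategy* with switching time $\tau\in[0,t_f]$ has $\sigma=1$ before $\tau$ and $\sigma=0$ afterwards. Its disutility is

$$\mathcal D(\tau;\lambda_i)=1-\Big(1-\frac{t_f-\tau}{m}\Big)\exp\Big(-\int_0^\tau\lambda_i\,dt\Big). \tag{7}$$

If a well-mixed population adopts it, the burden is

$$b(\tau)=L(\tau)+(1-L(\tau))\frac{t_f-\tau}{m}.$$

We have $m\,b'=L(1-L)\,[\,m-t_f+\tau-1/L\,]$, and the bracket is strictly increasing. So $b$ has a unique minimizer $\tau^*$ in $[0,t_f]$. The duration $t_f-\tau^*$ is the equilibrium $x^*$ of Olson and Reluga. Their equilibrium burden

$$B^*:=b(\tau^*)$$

will be our benchmark for every network.

### 4.1 Equilibria

Under any policy, each $\lambda_i$ is positive, continuous and nondecreasing. The individual's problem therefore behaves like the monotone case of optimal stopping (Chow, Robbins and Siegmund, 1971).

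**Lemma 1.** *Fix a policy and let $\psi_i(t)=m-t_f+t-1/\lambda_i(t)$. Let $\tau_i$ be the first time in $[0,t_f]$ at which $\psi_i\ge0$, or $t_f$ if there is none. Up to null sets, the only minimizer of $D(\cdot\,;\lambda_i)$ is the delay strategy with switching time $\tau_i$.*

*Proof.* Put $q=1-p$, so that $\dot q=\sigma\lambda_ip$. Then $\int p=t_f-\int(t_f-t)\dot q$ and $\int\sigma p=\int\dot q/\lambda_i$. Hence

$$mD=t_f+\int_0^{t_f}\psi_i\,\dot q\,dt.$$

The function $\psi_i$ is continuous and strictly increasing. The integral over $(\tau_i,t_f]$ is thus nonnegative, and vanishes exactly when $\sigma=0$ almost everywhere there. If $\tau_i>0$, then $\psi_i(\tau_i)\le0$ and

$$\int_0^{\tau_i}\psi_i\dot q\,dt=\psi_i(\tau_i)q(\tau_i)-\int_0^{\tau_i}q\,d\psi_i .$$

This is smallest exactly when $q$ is as large as possible throughout $[0,\tau_i]$, that is, when $\sigma=1$ almost everywhere there. ∎

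The switching rule depends only on the present state, so the equilibrium can be built forward in time. We integrate (2) with every group active until some $\psi_i$ is nonnegative, switch those groups off, and continue. There are at most $n$ switches. By Lemma 1 the result is an equilibrium, and any equilibrium agrees with it from one switch to the next.

On a regular network $\lambda=L\mathbf 1$ until the first switch. All groups therefore switch at $\tau^*$, and $B^{\rm eq}=B^*$. Irregularity cannot make the equilibrium worse, provided that contacts are reciprocal.

**Lemma 2.** *If $A$ is reciprocal, then $B^{\rm eq}\le B^*$.*

*Proof.* Along the equilibrium, put

$$H(t)=-\ln(1-I_0)\mathbf 1+\int_0^t\lambda\,ds,\qquad f(u)=1-e^{-u}.$$

Then $I\le f(H)$. The function $s\mapsto f(\sqrt s)^2$ is concave, because its derivative at $s=u^2$ is $e^{-u}(1-e^{-u})/u$, which decreases in $u$. Jensen's inequality gives $\|f(H)\|\le f(\|H\|)$. Since $A$ is self-adjoint with spectral radius $1$,

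$$\frac{d}{dt}\|H\|\le\|AI\|\le\|I\|\le f(\|H\|).$$

The function $-\ln(1-L)$ solves $\dot u=f(u)$ with the same initial value as $\|H\|$. Consequently

$$\langle f(H)\rangle\le\|f(H)\|\le f(\|H\|)\le L .$$

Let $\gamma=1-(t_f-\tau^*)/m$. We have $B^*=1-\gamma(1-L(\tau^*))$ and $B^*\le b(t_f)<1$, so $\gamma>0$. In equilibrium each person does at least as well as they would by switching at $\tau^*$. By (3) and (7),

$$B^{\rm eq}\le1-\gamma\,\langle e^{-H(\tau^*)}\rangle\le1-\gamma\,(1-L(\tau^*))=B^*.\qquad∎$$

### 4.2 Interpretation

Call a policy *blanket* if it prescribes the same strategy to every group. Whatever a planner can gain in this game comes from treating groups differently.

**Lemma 3.** *On any network, every blanket policy has burden at least $B^{\rm eq}$.*

*Proof.* Let $I^\circ$ be the epidemic without distancing, and $S^\circ=\mathbf 1-I^\circ$. The blanket policy $\sigma(t)\mathbf 1$ gives $I(t)=I^\circ(\int_0^t\sigma)$. With $\tau=\int_0^{t_f}\sigma$ we have $S\ge S^\circ(\tau)$ throughout, so

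$$B\ge1-\Big(1-\frac{t_f-\tau}{m}\Big)\langle S^\circ(\tau)\rangle .$$

If $t_f-\tau\ge m$, the right side is at least $1$, whereas $B^{\rm eq}<1$ because never distancing costs less than $1$. Otherwise, note that $\lambda\le AI^\circ$ in equilibrium. Each person could switch at $\tau$, so (3) and (7) bound $B^{\rm eq}$ by the right side. ∎

## 5 General Analysis

We now bound the burden of an arbitrary policy from below. By (2), the quantity $\langle\dot I/AI\rangle$ is the mass of active susceptibles. In a well-mixed population its time integral equals $\ln(J/I_0)$ under every policy. On a network the integral depends on the path. The next lemma shows that the well-mixed value is still an upper bound when the network is regular and positive semidefinite.

**Lemma 4.** *Let $Q$ be a positive semidefinite matrix with nonnegative entries and $Q\mathbf 1=\mathbf 1$.*

*(a) If $z:[0,T]\to\mathbb R^n$ is absolutely continuous and coordinatewise nondecreasing, with $z(0)=z_0\mathbf 1$ and $z_0>0$, then*

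$$\int_0^T\Big\langle\frac{\dot z}{Qz}\Big\rangle dt\le\ln\frac{\langle z(T)\rangle}{z_0}. \tag{8}$$

*(b) Every vector $y>0$ satisfies $\langle y/Qy\rangle\le1$.*

*Proof.* (a) Put $X=Q(z-z_0\mathbf 1)\geq 0$ and $\Delta=\langle z(T)\rangle-z_0$. As in the majorization theory of Hardy, Littlewood and Pólya (1934), we first compare the two sides on hinge functions. We claim that for every $x>0$,

$$\int_0^T\big\langle(x\mathbf 1-X)^+,\dot z\big\rangle\,dt\le\int_0^\Delta(x-u)^+\,du. \tag{9}$$

Let $v_i(t)$ be the growth of $z_i$ that takes place while $X_i<x$:

$$v_i(t)=\int_0^t1_{\{X_i(s)<x\}}\,\dot z_i(s)\,ds .$$

Then $0\le v\le z-z_0\mathbf 1$. So $N:=\langle v(T)\rangle$ lies in $[0,\Delta]$, and $X\ge Qv$ because $Q$ has nonnegative entries. The left side of (9) equals

$$xN-\int_0^T\langle X,\dot v\rangle\,dt\;\le\;xN-\int_0^T\langle Qv,\dot v\rangle\,dt\;=\;xN-\tfrac12\langle v(T),Qv(T)\rangle,$$

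where the last step uses reciprocity. The Cauchy–Schwarz inequality for the semidefinite form of $Q$ gives

$$\langle v,Qv\rangle=\langle v,Qv\rangle\langle\mathbf 1,Q\mathbf 1\rangle\ge\langle v,Q\mathbf 1\rangle^2=\langle v\rangle^2 .$$

The left side of (9) is therefore at most $xN-N^2/2=\int_0^N(x-u)\,du$, which proves the claim.

For $u\ge0$ we have

$$\frac1{z_0+u}=\int_0^\infty(x-u)^+\frac{2\,dx}{(z_0+x)^3}.$$

Multiply (9) by $2/(z_0+x)^3$ and integrate over $x$. Since $Qz=z_0\mathbf 1+X$, Tonelli's theorem yields (8).

(b) Applying (a) to $z=\mathbf 1+ty$ gives

$$\Big\langle\frac{y}{Qy}\ln(\mathbf 1+TQy)\Big\rangle\le\ln(1+T\langle y\rangle).$$

Divide by $\ln T$ and let $T\to\infty$. ∎

If $\dot z=\operatorname{diag}(d(t))Qz$ with $d(t)\ge0$ and $z(0)=\mathbf 1$, then (8) reads

$$\langle z(T)\rangle\ge\exp\int_0^T\langle d(t)\rangle\,dt. \tag{10}$$

For constant $d$, letting $T\to\infty$ recovers the inequality $\rho(\operatorname{diag}(d)Q)\ge\langle d\rangle$ of Friedland and Karlin (1975). Part (b) is a restatement of their inequality. What (10) adds is that $d$ may vary arbitrarily in time, although the matrices $\operatorname{diag}(d(t))Q$ need not commute.

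To handle negative eigenvalues we shift the spectrum, as in Hoffman's bound for independent sets (see Haemers, 2021). The result is that targeting can reduce the distancing needed for a given final size by a factor of at most $1+\theta$.

**Lemma 5.** *Let $A$ be regular and reciprocal. For any policy, let $\tau\in[0,t_f]$ be defined by $L(\tau)=J$. Then*

$$(1+\theta)\Lambda\ge(1-J)(t_f-\tau),$$

*and consequently $B^*-I_0\le(1+\theta)(B-I_0)$.*

*Proof.* The time $\tau$ exists because $I_0\le J\le L(t_f)$ by (6). Put $k=1+\theta$ and $Q=(A+\theta\operatorname{Id})/k$. This matrix satisfies the hypotheses of Lemma 4. Define

$$w=\frac{AI}{QI}=k\mathbf 1-\theta\frac{I}{QI},$$

so that $0\le w\le k\mathbf 1$.

By Cauchy–Schwarz, $\langle I^2/QI\rangle\ge\langle I\rangle^2/\langle QI\rangle=\langle I\rangle$. Together with Lemma 4(b), this gives

$$\Big\langle\frac{SI}{QI}\Big\rangle=\Big\langle\frac{I}{QI}\Big\rangle-\Big\langle\frac{I^2}{QI}\Big\rangle\le1-\langle I\rangle=\langle S\rangle .$$

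Hence $\langle Sw\rangle\ge(k-\theta)\langle S\rangle=\langle S\rangle$. Since $\dot I=(S-\ell)AI$,

$$\Big\langle\frac{\dot I}{QI}\Big\rangle=\langle Sw\rangle-\langle\ell w\rangle\ge\langle S\rangle-k\langle\ell\rangle .$$

We integrate and apply Lemma 4(a) to $z=I$, obtaining

$$k\Lambda\ge\int_0^{t_f}\langle S\rangle\,dt-\ln\frac J{I_0}. \tag{11}$$

By (6) and monotonicity, $\langle I(t)\rangle\le\min(L(t),J)$. Using $1-L=\dot L/L$, we find

$$\int_0^{t_f}\langle S\rangle\,dt\ge\int_0^\tau(1-L)\,dt+(1-J)(t_f-\tau)=\ln\frac J{I_0}+(1-J)(t_f-\tau). \tag{12}$$

The first assertion follows from (11) and (12). For the second,

$$k(B-I_0)\ge J-I_0+\frac{k\Lambda}m\ge b(\tau)-I_0\ge B^*-I_0.\qquad∎$$

For an irregular network we conjugate by the Perron vector, which is Doob's transform. This does not preserve the nonlinear equation (2), but it does produce a supersolution on a regular network.

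**Lemma 6.** *If $A$ is reciprocal, then every policy satisfies $B^*-I_0\le(1+\theta)\Gamma\,(B-I_0)$.*

*Proof.* Define a second network by

$$P_{ij}=\frac{A_{ij}\phi_j}{\phi_i},\qquad\tilde\pi_i=\Gamma\pi_i\phi_i^2 .$$

The shares $\tilde\pi_i$ sum to $1$. The matrix $P$ is regular, is reciprocal with respect to $\tilde\pi$, and has the same eigenvalues as $A$.

Given a policy on $A$, with its functions $I$ and $\ell$, put

$$y=I_0\mathbf 1+\frac{I-I_0\mathbf 1}{\phi}.$$

Since $\phi\le\mathbf 1$, we have $\phi y\le I\le y$. Also $\mathbf 1-I-\ell\ge0$. Therefore

$$\dot y=(\mathbf 1-I-\ell)\frac{AI}{\phi}\ge(\mathbf 1-y-\ell)^+\,Py .$$

Let $\tilde I$ solve

$$\dot{\tilde I}=(\mathbf 1-\tilde I-\ell)^+\,P\tilde I,\qquad\tilde I(0)=I_0\mathbf 1,$$

with the same function $\ell(t)$. This system is cooperative, so $\tilde I\le y$.

The coordinates of $\tilde I$ stay below $1$, and $\tilde I$ is the epidemic on $(P,\tilde\pi)$ under the policy $(\mathbf 1-\ell/(\mathbf 1-\tilde I))^+$. The distancing under that policy is $\min(\ell,\mathbf 1-\tilde I)\le\ell$. Its burden $\tilde B$ thus satisfies

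$$\tilde B-I_0\le\Gamma\big\langle\phi\,(I(t_f)-I_0\mathbf 1)\big\rangle+\frac\Gamma m\int_0^{t_f}\langle\phi^2\ell\rangle\,dt\le\Gamma(B-I_0),$$

where the averages are still taken with respect to $\pi$. Lemma 5, applied to $(P,\tilde\pi)$, completes the proof. ∎

## 6 Proof of the Spectral Bounds

It remains to exhibit games in which the planner gains. We take distancing to be cheap and the initial prevalence to be very small. Individuals then wait a long time before acting, while a planner can slow the epidemic from the start by restricting well-chosen groups.

**Lemma 7.** *Suppose that $A$ is regular or has positive diagonal. Then for every $d\in[0,1]^n$ with $d\ne\mathbf 1$,*

$$\operatorname{PoA}(A)\ge\frac{1-\rho(\operatorname{diag}(d)A)}{\langle\mathbf 1-d\rangle}.$$

*Proof.* By irreducibility, $\rho(\operatorname{diag}(d)A)<1$. Fix $r$ strictly between these two numbers, and take

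$$t_f=T,\qquad m=e^{2T},\qquad I_0=e^{-rT}/m$$

with $T$ large. The letter $C$ denotes constants independent of $T$.

Under the constant policy $d$, comparison gives $I(T)\le I_0e^{T\operatorname{diag}(d)A}\mathbf 1\le(C/m)\mathbf 1$. Hence

$$mB(d)\le C+\langle\mathbf 1-d\rangle T. \tag{13}$$

Now consider the equilibrium, and let $\delta=\min_i\phi_i$. By comparison, both $I(t)$ and $\lambda(t)$ are at most $I_0e^t\phi/\delta$. In particular $I\le\varepsilon\mathbf 1$, where $\varepsilon=e^{-T}/\delta$. Take $T$ so large that $\varepsilon\le\frac12$, $e^{-\varepsilon T}\ge\frac12$ and $T\le m/2$. By Lemma 1, $\lambda_i(t)<2/m$ for $t<\tau_i$, and $\lambda_i(\tau_i)\ge1/m$ if $\tau_i<T$.

Let $t_1=\min_i\tau_i$. Before $t_1$ we have $\dot I\ge(1-\varepsilon)AI$, so both $I(t)$ and $\lambda(t)$ are at least $\frac12I_0e^t\phi$ on $[0,t_1]$. Looking at a group with $\phi_i=1$, we obtain $t_1\le rT+\ln4$, which is less than $T$ for large $T$. Some group therefore has $\lambda_i(t_1)\ge1/m$, and so $I_0e^{t_1}\ge\delta/m$. It follows that

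$$I_j(t_1)\ge\frac{\delta^2}{2m}\qquad\text{for every }j.$$

If $A$ is regular, then every $\tau_j$ equals $t_1$. If $A$ has positive diagonal, then for $t_1<t<\tau_j$ we have $\dot I_j\ge\frac12A_{jj}I_j$ and $A_{jj}I_j<2/m$, which forces $\tau_j-t_1\le C$. In both cases all groups have switched by time $rT+C$. Hence

$$mB^{\rm eq}\ge(1-\varepsilon)\big((1-r)T-C\big).$$

Divide by (13), let $T\to\infty$, and then let $r$ decrease to $\rho(\operatorname{diag}(d)A)$. ∎

The main results now follow.

**Theorem 8.** *Let the irreducible contact matrix $A$ be reciprocal, with $\Gamma$ and $\theta$ as in (4).*

*(a) For all $m$, $I_0$, $t_f$ and every policy $\bar\sigma$,*

$$B^{\rm eq}-I_0\le(1+\theta)\,\Gamma\,\big(B(\bar\sigma)-I_0\big).$$

*In particular, $\operatorname{PoA}(A)\le(1+\theta)\Gamma\le2\Gamma$.*

*(b) If $A$ has positive diagonal, then $\operatorname{PoA}(A)\ge\Gamma$.*

*(c) If $A$ is positive semidefinite, then*

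$$\operatorname{PoA}(A)=\Gamma=\frac{\max_i\phi_i^2}{\sum_i\pi_i\phi_i^2}.$$

*Proof.* Part (a) combines Lemmas 2 and 6. The bound on the ratio of burdens follows because $(1+\theta)\Gamma\ge1$.

For (b), choose $i$ with $\phi_i=1$ and let $d=\mathbf 1-se_i$, where $e_i$ is the $i$th unit vector and $s>0$ is small. The eigenvalue $1$ of $A$ is simple, with right eigenvector $\phi$ and left eigenvector $\pi\phi$. First-order perturbation gives

$$\rho(\operatorname{diag}(d)A)=1-s\,\frac{\pi_i\phi_i^2}{\langle\phi^2\rangle}+O(s^2).$$

(This coefficient is the dynamical importance of Restrepo, Ott and Hunt, 2006.) Since $\langle\mathbf 1-d\rangle=s\pi_i$, Lemma 7 gives (b) as $s\to0$.

For (c), a zero on the diagonal of a positive semidefinite matrix forces a zero row, which our assumptions on $A$ exclude. So (b) applies, and (a) applies with $\theta=0$. ∎

**Theorem 9.** *An irreducible contact matrix is free from free-riding if and only if it is regular, is reciprocal, and has no negative eigenvalue.*

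*Proof.* Sufficiency is Theorem 8(c) with $\phi=\mathbf 1$. Necessity is proved in Appendix A. ∎

**Corollary 10.**

*(a) Under proportionate mixing with activity levels $a_i>0$, that is, $A_{ij}=a_ia_j\pi_j/\langle a^2\rangle$, the price of anarchy is $\max_ia_i^2/\langle a^2\rangle$.*

*(b) For two equal groups with $A_{12}=A_{21}=\alpha\in(0,1]$ and $A_{11}=A_{22}=1-\alpha$, it is $\max(1,2\alpha)=1+\theta$.*

*(c) On a regular reciprocal network it is at most $2$, with equality exactly when the network is bipartite.*

*(d) On the directed cycle of $n\ge3$ equal groups, which is regular but not reciprocal, it is at least $n$.*

*(e) For any $\Gamma_0>1$ and $\theta_0\in(0,1)$, there is a sequence of reciprocal three-group networks along which $\Gamma\to\Gamma_0$, $\theta\to\theta_0$ and $\operatorname{PoA}\to(1+\theta_0)\Gamma_0$.*

*Proof.* (a) The matrix is positive semidefinite and $Aa=a$.

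(b) The second eigenvalue is $1-2\alpha$. Theorem 8(a) gives the upper bound, and Lemma 7 with $d=(1,0)$ gives the lower bound $2\alpha$.

(c) By Perron–Frobenius theory, $\theta=1$ exactly when the network is bipartite. In that case regularity and reciprocity give each side half of the population. If $d$ is the indicator of one side, then $\operatorname{diag}(d)A$ is nilpotent, and Lemma 7 gives the lower bound $2$.

(d) As in the vaccination example of Delmas, Dronnier and Zitt (2021b), switching off one group makes $\operatorname{diag}(d)A$ nilpotent. Apply Lemma 7.

(e) Let $\alpha=(1+\theta_0)/2$, and put

$$\pi=\Big(\frac1{2\Gamma_0},\frac1{2\Gamma_0},1-\frac1{\Gamma_0}\Big),\qquad A^0=\begin{pmatrix}1-\alpha&\alpha&0\\ \alpha&1-\alpha&0\\0&0&1-\alpha\end{pmatrix}.$$

Let $A^\eta$ be the matrix $(A^0_{ij}+\eta\pi_j)$ divided by its spectral radius. The leading eigenvalue of $A^0$ is simple, with eigenvector $(1,1,0)$, so $\Gamma\to\Gamma_0$ and $\theta\to\theta_0$ as $\eta\downarrow0$. For $d=(1,0,1)$ the bound in Lemma 7 tends to $2\alpha\Gamma_0=(1+\theta_0)\Gamma_0$, and so does the bound in Theorem 8(a). ∎

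Thus the upper bound is sharp as a function of $\Gamma$ and $\theta$, and the bound $2$ for regular networks depends on reciprocity.

## 7 Discussion

The absence of free-riding found by Olson and Reluga extends well beyond a well-mixed population. In the venue model (5), the matrix is regular whenever all venues have the same transmission rate. Whatever the connected pattern of movement between venues, no rotation of local lockdowns can then improve on voluntary behavior.

On reciprocal networks, free-riding has two sources. The first is a preference for unlike partners, which lets one group's distancing shield another. It contributes a factor of at most two. The second is the concentration of transmission in a small group, which can be arbitrarily costly. Under proportionate mixing, if one percent of the population is five times as active as the rest, the price of anarchy is $25/1.24\approx20$. By Lemma 3, a blanket mandate recovers none of this loss.

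The first source cannot be detected from the equilibrium epidemic. All regular networks have the same equilibrium prevalence, switching time and burden. Yet their price of anarchy is $1$ in the positive semidefinite case, $2$ in the reciprocal bipartite case, and at least $n$ on a directed cycle.

These results have limits. Our lower bounds are approached in long games with cheap distancing and very small initial prevalence, and the loss at moderate parameter values may be much smaller. When $\theta>0$ we have found the exact price only for particular families. We have not proved the lower bound $\Gamma$ for irregular networks with a zero on the diagonal. Finally, the proofs use equal costs, equal initial prevalence, permanent infection, the threshold-linear response and the absence of discounting. Lemma 4 involves none of the economic assumptions, so it may also be useful for other time-dependent interventions on networks.

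## Appendix A Necessary Conditions for the Absence of Free-Riding

We assume $\operatorname{PoA}(A)=1$ and complete the proof of Theorem 9.

**Step 1: $A$ is regular.** Suppose that the row sums $\kappa=A\mathbf 1$ are not all equal. By irreducibility there are groups $i$ and $j$ with $A_{ij}>0$ and $\kappa_i<\kappa_j=\max\kappa$. Take

$$I_0=\tfrac12,\qquad t_f=1,\qquad m=1+2/\kappa_j-\eta,$$

with $\eta>0$ small, so that $m>t_f$. In equilibrium $\psi_j(0)=-\eta$ and $\psi_j(\eta)\ge0$, so $0<\tau_j\le\eta$. Since $\lambda_i(t)\le\frac12\kappa_ie^{\kappa_jt}$, we also have

$$\psi_i(2\eta)\le\frac2{\kappa_j}+\eta-\frac2{\kappa_i}e^{-2\kappa_j\eta}<0$$

for small $\eta$. Fix such an $\eta$. Then $0<\tau_j<\tau_i\le t_f$.

Now let group $j$ switch at $\tau_j-s$ for small $s>0$, leaving the other switching times unchanged. By comparison, no force of infection increases. By (7) and $m>t_f$, no group other than $j$ is worse off.

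For $t\ge\tau_j$, the prevalence in group $j$ falls by $I_j(\tau_j)-I_j(\tau_j-s)\ge c_1s$, where $c_1>0$ is independent of $s$. So $\int_0^{\tau_i}\lambda_i$ falls by at least $A_{ij}c_1s(\tau_i-\tau_j)$, and the disutility of group $i$ falls by at least $c_2s$ for some $c_2>0$.

The new disutility of group $j$ is at most $\mathcal D(\tau_j-s;\lambda_j)$, where $\lambda_j$ is the equilibrium force of infection. The function $\mathcal D(\cdot\,;\lambda_j)$ is continuously differentiable and has an interior minimum at $\tau_j$. Group $j$ therefore loses at most $o(s)$. By (3), the burden falls for small $s$, which contradicts $\operatorname{PoA}(A)=1$.

**Step 2: $A$ satisfies (10).** We now know that $B^{\rm eq}=B^*$. Fix $t_f=4$ and a policy $\bar\sigma$. Put $a=\int_0^4\langle\bar\sigma\rangle\,dt$, and let $z$ solve $\dot z=\bar\sigma\,(Az)$ with $z(0)=\mathbf 1$. Take $m$ large and $I_0=e^{-a}/m$. Since $I\le I_0z$,

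$$mB^*\le mB(\bar\sigma)\le e^{-a}\langle z(4)\rangle+4-a .$$

As $m\to\infty$, the function $mb(\tau)$ converges uniformly on $[0,4]$ to $e^{\tau-a}+4-\tau$, whose minimum is $1+4-a$. Hence $\langle z(4)\rangle\ge e^a$.

**Step 3: $A$ is positive semidefinite.** Define

$$g(u,v)=\langle u,Av\rangle-\langle u\rangle\langle v\rangle,\qquad G(\xi)=\int_0^4\!\!\int_0^tg(\xi(t),\xi(s))\,ds\,dt .$$

Apply Step 2 to the policy $\varepsilon\bar\sigma$. Since $A\mathbf 1=\mathbf 1$, expanding in $\varepsilon$ gives

$$0\le\langle z(4)\rangle-e^{\varepsilon a}=\varepsilon^2G(\bar\sigma)+O(\varepsilon^3).$$

Thus $G\ge0$ on all policies. The quadratic form $G$ vanishes at the constant policy $\frac12\mathbf 1$. For any bounded measurable $\xi$, the function $\frac12\mathbf 1+\varepsilon\xi$ is a policy for small $\varepsilon$ of either sign. So the linear term of $G(\frac12\mathbf 1+\varepsilon\xi)$ vanishes, and $G(\xi)\ge0$.

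Let $\xi$ take the values $u,v,-u,-v$ on the four successive unit intervals. Summing over the pairs of intervals gives

$$G(\xi)=g(v,u)-g(u,v).$$

This is nonnegative for all $u$ and $v$, so $g$ is symmetric and $A$ is reciprocal. Finally, taking $\xi\equiv u$ gives $\langle u,Au\rangle\ge\langle u\rangle^2\ge0$. ∎

## Appendix B Evolutionary Stability

Olson and Reluga prove that their equilibrium is evolutionarily stable among delay strategies, and leave the full strategy space open. Their two conditions are that the equilibrium is a strict best response to itself, and that it does strictly better than any other resident strategy in that resident's environment. The first holds for all measurable strategies by Lemma 1. The second is the case $n=1$ of the following theorem.

**Theorem 11.** *Let $A$ be regular and positive semidefinite, and let $\sigma^*$ be the delay strategy with switching time $\tau^*$. Let $\bar\sigma$ be a policy that differs from $\sigma^*\mathbf 1$ on a set of positive measure, and let $\lambda$ be the force of infection it generates. Then $B(\bar\sigma)>B^*$, and*

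$$\sum_i\pi_iD(\sigma^*;\lambda_i)<\sum_i\pi_iD(\bar\sigma_i;\lambda_i).$$

*Proof.* Lemma 5 with $\theta=0$ gives $B(\bar\sigma)\ge b(\tau)\ge B^*$. If $B(\bar\sigma)=B^*$, then $\tau=\tau^*$ and equality holds in (12). So $\langle I(t)\rangle=\min(L(t),J)$ for all $t$. By (6) and monotonicity, $I=L\mathbf 1$ up to $\tau^*$, and $I$ is constant afterwards. Since $S\lambda>0$, equation (2) forces $\bar\sigma=\sigma^*\mathbf 1$ almost everywhere, contrary to assumption. Hence $B(\bar\sigma)>B^*$.

By (6), $\lambda_i\le L$. We saw in the proof of Lemma 2 that $t_f-\tau^*<m$, so (7) gives $D(\sigma^*;\lambda_i)\le\mathcal D(\tau^*;L)$. Therefore

$$I_0+(1-I_0)\sum_i\pi_iD(\sigma^*;\lambda_i)\le B^*<B(\bar\sigma),$$

and (3) finishes the proof. ∎

## References

Bouveret, G., Mandel, A. (2020). Prophylaxis of epidemic spreading with transient dynamics. arXiv:2007.07580.

Chen, F. (2012). A mathematical analysis of public avoidance behavior during epidemics using game theory. *Journal of Theoretical Biology* 302, 18–28.

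Cho, S. (2020). Mean-field game analysis of SIR model with social distancing. arXiv:2005.06758.

Chow, Y. S., Robbins, H., Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Delmas, J.-F., Dronnier, D., Zitt, P.-A. (2021a). Effective reproduction number: convexity, invariance and cordons sanitaires. arXiv:2110.12693.

Delmas, J.-F., Dronnier, D., Zitt, P.-A. (2021b). Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756.

Friedland, S., Karlin, S. (1975). Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Mathematical Journal* 42, 459–490.

Haemers, W. H. (2021). Hoffman's ratio bound. *Linear Algebra and its Applications* 617, 215–219.

Hardy, G. H., Littlewood, J. E., Pólya, G. (1934). *Inequalities*. Cambridge University Press.

Koutsoupias, E., Papadimitriou, C. (1999). Worst-case equilibria. In *STACS 99*, Lecture Notes in Computer Science 1563, 404–413.

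Olson, C. D., Reluga, T. C. (2026). Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107.

Reluga, T. C. (2010). Game theory of social distancing in response to an epidemic. *PLoS Computational Biology* 6, e1000793.

Restrepo, J. G., Ott, E., Hunt, B. R. (2006). Characterizing the dynamical importance of network nodes and links. *Physical Review Letters* 97, 094102.

Smith, H. L. (1995). *Monotone Dynamical Systems*. American Mathematical Society.

Zhang, Y., Kapoor, S. (2025). Equilibrium and selfish behavior in network contagion. arXiv:2503.00078.
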